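# REALIZED AND MARGINAL COVERAGE OF SPLIT CONFORMAL PREDICTION WITH TUNABLE SET SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal Prediction (CP) turns a fitted model into prediction sets with guaranteed coverage. In Split CP (sCP), the coverage realized with a given calibration set concentrates around the marginal coverage, so one number describes both. *Tunable-sCP (TsCP)* adapts sCP to a size budget by choosing a level on $n$ calibration points and a threshold on $n$ others. Its marginal coverage is estimated by leave-one-out (LOO), under a density-ratio assumption. We ask what coverage a given run of TsCP delivers, and whether the user can find out. In classification the assumption never holds, and the realized coverage converges in law to the top-$k$ accuracy plus an occupation time of a Brownian bridge. This limit ranges over the whole interval between the top-$k$ and top-$(k+1)$ accuracies, and LOO is inconsistent for the marginal coverage whenever they differ. Nevertheless, both coverages can be learned at the optimal rate, assuming only i.i.d. data without ties. LOO estimates the realized coverage with mean squared error at most $18/n$. Evaluating TsCP on its own pooled calibration data is asymptotically as good as using an independent test set of size $2n$. Finally, a closed-form rank estimator of the marginal coverage is asymptotically normal and has mean squared error $\mathcal O(1/n)$ uniformly over all distributions.

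## 1 INTRODUCTION

Conformal Prediction (CP) (Vovk et al., 2005) equips an arbitrary model with prediction sets that contain the response with a prescribed probability. This *marginal* coverage averages over calibration sets. A user has only one calibration set, and experiences the coverage conditional on it, which we call the *realized* coverage. For Split Conformal Prediction (sCP) (Papadopoulos et al., 2002), the two differ by $\mathcal O_P(n^{-1/2})$ (Vovk, 2012). For methods that refit the model they can be far apart (Bian & Barber, 2023), although stability of the learner prevents this (Liang & Barber, 2023).

Recent work fixes the size of the prediction set and lets its coverage adapt. Backward Conformal Prediction does so with e-values (Gauthier et al., 2025; Liu et al., 2026). Anonymous (2026) proposes *Tunable-sCP (TsCP)*, which stays within sCP by dividing the calibration data into two halves. Since the coverage is no longer prescribed, that paper estimates it by leave-one-out (LOO). It proves a root-$n$ rate under a bounded density-ratio assumption, reports similar behavior in classification experiments, and leaves the relaxation of the assumption as an open direction.

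That analysis targets the marginal coverage. TsCP never refits the model and uses only empirical quantiles, so one might expect its realized coverage to concentrate as it does for sCP. We find that it does not. Classification puts positive probability exactly on the boundary of the budget, and on that boundary TsCP is decided by the sampling difference between its two halves.

**Contribution.** We determine the limiting realized coverage of TsCP and develop inference for both coverages without the density-ratio assumption. The results are arranged as follows:

1. In Section 3, we show that the realized coverage converges to a shifted occupation time of a Brownian bridge, and we characterize when this limit is constant.
2. In Section 4, we show that LOO always estimates the realized coverage at the root-$n$ rate. This gives a necessary and sufficient condition for it to estimate the marginal coverage. We also obtain an asymptotically exact confidence interval that needs no test data.
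3. In Section 5, we estimate the marginal coverage at the minimax rate over all distributions, including those for which LOO is inconsistent.

Section 2 recalls TsCP and rewrites it in terms of ranks. The proofs and a comparison with earlier techniques are in the Appendix.

## 2 PRELIMINARIES

We condition on the training data, so the nonconformity score $s(x,y)$ is a fixed function. Any noise used to break ties is regarded as part of $X$. The following assumption is in force throughout.

**Assumption 2.1.** *The calibration and test pairs are i.i.d., and $S:=s(X,Y)$ has a continuous CDF $F$.*

**Tunable-sCP (TsCP).** The calibration data consist of two sets $\mathcal C_a$ and $\mathcal C_c$ of size $n$. Let $\hat q_a(\alpha)$ and $\hat q_c(\alpha)$ be the $\lceil (n+1)(1-\alpha)\rceil$-th smallest scores in these sets, where rank $n+1$ means $+\infty$. Given a budget $\mathcal S(x)$ and a slack $\delta$, we say that a threshold $t$ *fits at* $x$ if
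$$|\{y:s(x,y)\le t\}|\le \mathcal S(x)-\delta .$$
TsCP computes
$$\alpha_\delta(x):=\inf\{\alpha\in[\varepsilon,1-\varepsilon]:\hat q_a(\alpha)\text{ fits at }x\},\qquad C_\delta(x):=\{y:s(x,y)\le \hat q_c(\alpha_\delta(x))\},$$
with $\alpha_\delta(x)=1-\varepsilon$ if no level qualifies. We take $0\le\mathcal S(x)-\delta<|\mathcal Y|$, so the whole label space never fits. We also take $0<\varepsilon<1/(n+1)$, the regime recommended by Anonymous (2026, Appendix C.2.2).

The realized and marginal coverages are
$$\Gamma_n:=\mathbb P\big(Y_0\in C_\delta(X_0)\mid \mathcal C_a,\mathcal C_c\big),\qquad \theta_n:=\mathbb E[\Gamma_n].$$

**Leave-one-out (LOO) estimation.** Let $\alpha^i_\delta$ be the level computed after deleting the $i$-th point of $\mathcal C_a$. The coverage estimate $1-\hat\alpha_\delta-\hat\Delta_{\delta,n}$ of Anonymous (2026) simplifies to
$$\hat\Gamma^{\rm loo}:=\frac1n\sum_{i=1}^n\mathbf 1\big\{S_i^a\le \hat q_c(\alpha_\delta^i(X_i^a))\big\}.$$

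**Theorem 2.2 (LOO under a density-ratio bound (Anonymous, 2026, Theorems 5.2 and 5.3)).** *Let $\mu$ be the law of $S$, and $\mu_x$ its law given $X=x$. Suppose that, for some $K<\infty$ and almost every $x$,*
$$\mu_x\ll\mu,\qquad d\mu_x/d\mu\le K. \tag{1}$$
*Then $\hat\Gamma^{\rm loo}-\theta_n=\mathcal O_P(n^{-1/2})$ and $\mathrm{Var}(\hat\Gamma^{\rm loo})=\mathcal O(n^{-1})$.*

**The budget threshold.** Define $\tau(x):=\sup\{t:t\text{ fits at }x\}\in[-\infty,\infty]$, and set
$$T:=\tau(X),\qquad Z=(U,V):=(F(S),F(T)).$$
The variable $U$ is uniform on $[0,1]$. We write $P$ for the law of $Z$, and $Pf$ for the integral of $f$ with the calibration data held fixed. Let $R_a(u):=\#\{i:U_i^a<u\}$, define $R_c$ in the same way, and put
$$\ell_n(u,v):=\mathbf 1\{R_c(u)<R_a(v)\vee1\}. \tag{2}$$

**Lemma 2.3 (Rank representation).** *Almost surely, $\mathbf 1\{Y_0\in C_\delta(X_0)\}=\ell_n(Z_0)$, so that $\Gamma_n=P\ell_n$. Moreover,*
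$$\hat\Gamma^{\rm loo}=\frac1n\sum_{i=1}^n\mathbf 1\Big\{R_c(U_i^a)\le R_a(V_i^a)-\mathbf 1\{U_i^a<V_i^a\}\Big\}. \tag{3}$$

The proof is in Appendix A.1. Our limits depend on the distribution through
$$\gamma:=\mathbb P(S<T),\qquad p:=\mathbb P(S=T),\qquad \nu(du):=\mathbb P(U\in du,\ S=T).$$
The measure $\nu$ has mass $p$ and Lebesgue density at most one.

## 3 THE REALIZED COVERAGE OF TsCP

We first explain how regression and classification differ, and then give a limit law that covers both.

**Why the coverage concentrates in regression.** For $u\ne v$, the law of large numbers gives $\ell_n(u,v)\to\mathbf 1\{u<v\}$. If the law of $S$ given $X$ has no atoms, as is usual in regression, then $p=0$ and $\Gamma_n\to\gamma$.

**Why this fails in classification.** Let $\mathcal Y$ be finite, let size mean cardinality, and suppose that the label scores at each input are distinct. With $k=\lfloor\mathcal S(x)-\delta\rfloor$, the threshold $\tau(x)$ is the $(k+1)$-th smallest label score. Thus $\gamma$ is the top-$k$ accuracy and $\gamma+p$ is the top-$(k+1)$ accuracy. Condition (1) cannot hold, since $\mu_x$ has finite support and $\mu$ has no atoms. By (2), the inclusion of the $(k+1)$-th label is governed by the sign of $R_a-R_c$, which does not settle as $n$ grows.

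Let $B$ be a standard Brownian bridge. Its correlation function is $\rho(u,u')=\sqrt{u(1-u')/(u'(1-u))}$ for $u\le u'$.

**Theorem 3.1 (Limit law of the realized coverage).** *Under Assumption 2.1, the following hold.*

*(i) We have $\theta_n\to\theta:=\gamma+p/2$ and*
$$\Gamma_n\ \xrightarrow{d}\ \Gamma_\infty:=\gamma+\nu\{u:B(u)>0\}.$$

*(ii) We have $\mathrm{Var}(\Gamma_n)\to\Sigma:=\frac1{2\pi}\iint\arcsin\rho(u,u')\,\nu(du)\,\nu(du')$. If $p>0$, then*
$$\frac{p^2}{69\lceil\log(4/p)\rceil}\ \le\ \Sigma\ \le\ \min\Big\{\frac{p^2}4,\frac1{12}\Big\}.$$

*(iii) If $\mathcal C_a$ and $\mathcal C_c$ are the first $n$ terms of two independent i.i.d. sequences, then almost surely the set of limit points of $(\Gamma_n)$ is $[\gamma,\gamma+p]$.*

One motivation for TsCP is to retain the structure of classical CP, whose online errors are independent (Vovk, 2002) and hence obey a law of large numbers. That law is lost when $p>0$.

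**Corollary 3.2 (No long-run coverage frequency).** *In the setting of Theorem 3.1(iii), suppose that in round $n$ TsCP predicts a fresh test point using $n$ points per half. If $p>0$, then almost surely the fraction of covered test points has no limit.*

Both results are proved in Appendix A.2, which also treats the limit law for fixed $\varepsilon$.

**Discussion of Theorem 3.1.** The LOO experiments of Anonymous (2026) on MNIST and Covertype use budget $4$ and slack $1$. With these parameters, the realized coverage ranges between the top-3 and top-4 accuracies however large the calibration set is.

The extreme case is $T=S$. It occurs with budget $1$, slack $1$, and a classifier whose first choice is always correct. Then $\Gamma_\infty$ is uniform on $[0,1]$ (Lévy, 1939), and (3) becomes
$$n\hat\Gamma^{\rm loo}=\#\{r:S^a_{(r)}<S^c_{(r)}\}.$$
This is Galton's rank-order statistic, which is exactly uniform on $\{0,\dots,n\}$ for every $n$ (Chung & Feller, 1949; Hodges, 1955).

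## 4 ESTIMATION OF THE REALIZED COVERAGE

Since $\Gamma_n$ can remain random, the user needs to know which value was drawn. We show that the calibration data reveal it.

### 4.1 METHODOLOGY

We study $\hat\Gamma^{\rm loo}$ and a second estimator that deletes nothing. Let $N=2n$, list the points of $\mathcal C_a\cup\mathcal C_c$ as $Z_1,\dots,Z_N$, and define
$$\hat\Gamma^{\rm pool}:=\frac1N\sum_{i=1}^N\ell_n(Z_i).$$
This uses only comparisons among the observed $S_i$ and $T_i$, so $F$ need not be known. In classification, and whenever $p=0$, it is simply the fraction of calibration points with $Y_i\in C_\delta(X_i)$.

### 4.2 THEORETICAL ANALYSIS

**Theorem 4.1 (LOO estimates the realized coverage).** *Under Assumption 2.1, for every $n$,*
$$\mathbb E\big[(\hat\Gamma^{\rm loo}-\Gamma_n)^2\big]\le \frac{18}{n}.$$

Together with Theorem 3.1, this determines when LOO reaches its intended target.

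**Corollary 4.2 (When LOO estimates the marginal coverage).** *Both $\mathbb E[(\hat\Gamma^{\rm loo}-\theta_n)^2]$ and $\mathrm{Var}(\hat\Gamma^{\rm loo})$ converge to $\Sigma$. Hence $\hat\Gamma^{\rm loo}-\theta_n\to0$ in probability if and only if $p=0$. If $\mathbb P(|U-V|\le t)\le Lt$ for all $t>0$, then*
$$\|\hat\Gamma^{\rm loo}-\theta_n\|_2\le(\sqrt{18}+3L)/\sqrt n .$$

The proofs are in Appendix A.3. Conditioning on $X$ shows that (1) implies the last hypothesis with $L=2K$, so Theorem 2.2 is a special case.

We next show that the pooled estimator behaves as though the calibration data had not been used to build the predictor.

**Theorem 4.3 (The calibration set as a test set).** *Under Assumption 2.1,*
$$\Big(\Gamma_n,\ \sqrt{2n}\,(\hat\Gamma^{\rm pool}-\Gamma_n)\Big)\xrightarrow{d}\Big(\Gamma_\infty,\ \sqrt{\Gamma_\infty(1-\Gamma_\infty)}\;G\Big),$$
*where $G$ is standard normal and independent of $\Gamma_\infty$. Consequently, if $\gamma>0$ and $\gamma+p<1$, the interval*
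$$\hat\Gamma^{\rm pool}\pm\Phi^{-1}(1-\beta/2)\sqrt{\hat\Gamma^{\rm pool}(1-\hat\Gamma^{\rm pool})/(2n)}$$
*contains $\Gamma_n$ with probability tending to $1-\beta$.*

Here $\Phi$ is the standard normal CDF. The proof is in Appendix A.4.

**Why the two halves are pooled.** Suppose that $T=S$, and view $R_a-R_c$ as a walk. Apart from the lowest calibration point, each positive excursion contains exactly one more covered point from $\mathcal C_c$ than from $\mathcal C_a$. The number of excursions is of order $\sqrt n$, so the in-sample coverages of the two halves differ systematically on the scale of a standard error. Theorem 4.3 shows that this effect cancels in their average. The reason is that the pooled sample is independent of the pattern in which the two halves interleave.

## 5 ESTIMATION OF THE MARGINAL COVERAGE

When $p>0$, even exact knowledge of $\Gamma_n$ does not determine $\theta_n$. We now estimate $\theta_n$ from the $2n$ points that a single run uses.

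### 5.1 METHODOLOGY

For independent $J\sim\mathrm{Bin}(n,u)$ and $J'\sim\mathrm{Bin}(n,v)$, define
$$\psi_n(u,v):=\mathbb P(J<J'\vee1).$$
Lemma 2.3 gives $\theta_n=P\psi_n$. We replace $F$ by pooled ranks and set
$$\hat U_i:=\frac{\#\{j\ne i:S_j<S_i\}}{N-1},\qquad \hat V_i:=\frac{\#\{j\ne i:S_j<T_i\}}{N-1},\qquad \hat\theta:=\frac1N\sum_{i=1}^N\psi_n(\hat U_i,\hat V_i).$$
The $i$-th term is the probability that point $i$ is covered when both halves are drawn with replacement from the other points. Thus $\hat\theta$ is a closed form of the leave-one-out bootstrap (Efron & Tibshirani, 1997).

### 5.2 THEORETICAL ANALYSIS

**Theorem 5.1 (Distribution-free estimation of the marginal coverage).** *There is a universal constant $K_0$ such that, under Assumption 2.1, for every $n$,*
$$\mathbb E\big[(\hat\theta-\theta_n)^2\big]\le K_0/n .$$
*Moreover, for every fixed distribution,*
$$\sqrt{2n}\,(\hat\theta-\theta_n)\xrightarrow{d}\mathcal N\big(0,\ \theta(1-\theta)-p/4\big).$$

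The proof is in Appendix A.5. Let $\hat p$ be the fraction of calibration points with $S_i=T_i$. Then $\hat\theta(1-\hat\theta)-\hat p/4$ is consistent for the limiting variance, which gives an asymptotically exact interval for $\theta_n$ whenever that variance is positive.

**Discussion of Theorem 5.1.** The kernel $\psi_n$ has slope of order $\sqrt n$ and the ranks have errors of order $n^{-1/2}$, so a Lipschitz bound does not even give consistency. The proof exploits two facts. The kernel varies only where $|V-U|$ is at most of order $n^{-1/2}$, and there the errors of $\hat U_i$ and $\hat V_i$ nearly cancel.

Estimating the limit $\theta$ instead would not give a uniform result. If $S$ is uniform and $T=S+\eta$ with $0<\eta\ll n^{-1/2}$, then $\theta=1$ while $\theta_n$ is close to $1/2$.

The rates in Theorems 4.1 and 5.1 cannot be improved.

**Proposition 5.2 (Lower bound).** *For either target, $\Gamma_n$ or $\theta_n$, every estimator based on the calibration data has worst-case root mean squared error at least $\frac1{2(1+\sqrt{2n})}-\frac2n$.*

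The proof is in Appendix A.6.

## 6 CONCLUSION

The realized coverage of TsCP concentrates exactly when the score avoids the budget threshold almost surely. In classification, the second calibration split leaves a fluctuation that no amount of data removes, and that the fixed top-$k$ set does not have. LOO follows this fluctuation, so it estimates the realized coverage. Both coverages can still be estimated at the optimal rate with no density-ratio condition. Our error bounds are uniform over distributions, but the two normal intervals are justified only for each fixed distribution. Uniformly exact intervals remain an open question.

## REFERENCES

Anonymous. Split conformal prediction with tunable prediction set size. Under review at ICLR 2027, 2026.

A. D. Barbour, L. Holst, and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. arXiv:2007.12671, 2020.

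M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17, 2023.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

K. L. Chung and W. Feller. On fluctuations in coin-tossing. *Proceedings of the National Academy of Sciences*, 35, 1949.

E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán. The complex behaviour of Galton rank-order statistic. *Bernoulli*, 28, 2022.

B. Efron and R. Tibshirani. Improvements on cross-validation: the .632+ bootstrap method. *Journal of the American Statistical Association*, 92, 1997.

E. Gauthier, F. Bach, and M. I. Jordan. Backward conformal prediction. arXiv:2505.13732, 2025.

J. L. Hodges. Galton's rank-order test. *Biometrika*, 42, 1955.

J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21, 1950.

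J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

P. Lévy. Sur certains processus stochastiques homogènes. *Compositio Mathematica*, 7, 1939.

R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, 2023.

J. Liu, H. Zeng, and H. Wei. Improving backward conformal prediction via non-conformity score transformation. arXiv:2602.01733, 2026.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

H. Papadopoulos, K. Proedrou, V. Vovk, and A. Gammerman. Inductive confidence machines for regression. In *European Conference on Machine Learning*, 2002.

G. R. Shorack and J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

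V. Vovk. On-line confidence machines are well-calibrated. In *IEEE Symposium on Foundations of Computer Science*, 2002.

V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, 2012.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

P. H. Zwart. Conformal tradeoffs: operational profiles beyond coverage. arXiv:2602.18045, 2026.

# Appendix

## A THEORETICAL PROOFS

We write $\lesssim$ for inequality up to a universal constant, and $\varphi=\Phi'$. We also set $R:=R_a+R_c$ and $W_n:=(R_a-R_c)/\sqrt{2n}$.

### A.1 Proof of the Rank Representation - Lemma 2.3

*Proof.* If $F(S)=F(t)$ for some $t\ne S$, then $U$ is one of the countably many values that $F$ takes on a nondegenerate interval. This has probability zero. Hence applying $F$ almost surely preserves every comparison of a score with another score or with a threshold. Also, a score almost surely differs from the threshold of any other point.

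Exactly $j=R_a(V_0)$ scores of $\mathcal C_a$ therefore fit at $X_0$, and $+\infty$ does not fit. So $\hat q_a(\alpha)$ fits if and only if $\alpha\ge1-j/(n+1)$. If $j\ge1$, the selected level is $1-j/(n+1)$, which has rank $j$ in $\mathcal C_c$. If $j=0$, the level is $1-\varepsilon$, which has rank $1$. Since $S_0\le S^c_{(r)}$ if and only if $R_c(U_0)<r$, the first claim follows.

After point $i$ is deleted, the number of scores that fit at $X_i^a$ is
$$j=R_a(V_i^a)-\mathbf 1\{U_i^a<V_i^a\}\le n-1.$$
If $j\ge1$, the level is $1-j/n$, whose rank in $\mathcal C_c$ is $\lceil(n+1)j/n\rceil=j+1$. If $j=0$, the rank is again $1=j+1$. This proves (3). □

### A.2 Proof of the Limit Law - Theorem 3.1 and Corollary 3.2

*Proof.* **Step 1: Convergence in distribution.** By the Glivenko–Cantelli theorem, almost surely $\ell_n(u,v)\to\mathbf 1\{u<v\}$ for all $u\ne v$. On the diagonal, $\ell_n(u,u)=\mathbf 1\{W_n(u)>0\}$ whenever $R(u)\ge1$. Dominated convergence gives
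$$\Gamma_n=\gamma+\nu\{u:W_n(u)>0\}+o(1)\quad\text{almost surely.} \tag{4}$$

Donsker's theorem gives $W_n\xrightarrow{d}B$ in the uniform norm. The map $f\mapsto\nu\{f>0\}$ is continuous at every $f$ with $\nu\{f=0\}=0$. By Fubini's theorem, $B$ has this property almost surely. Hence $\Gamma_n\xrightarrow{d}\Gamma_\infty$. The variables are bounded, so their moments converge, and (i) follows.

**Step 2: The variance.** For centered jointly normal variables with correlation $\rho$, the indicators of positivity have covariance $\arcsin(\rho)/(2\pi)$. This gives the formula for $\Sigma$.

Since $\Gamma_\infty$ lies in an interval of length $p$, we have $\Sigma\le p^2/4$. The integrand is nonnegative, so $\Sigma$ is at most its value when $\nu$ is Lebesgue measure. That value is $1/12$, because the time that $B$ spends above zero is uniform on $[0,1]$ (Lévy, 1939).

For the lower bound, use the coordinate $x=\log(u/(1-u))$, in which $\rho=e^{-|x-x'|/2}$. The interval $[p/4,1-p/4]$ has $\nu$-mass at least $p/2$ and $x$-length at most $2\log(4/p)$. Divide it into $m=\lceil\log(4/p)\rceil$ intervals $I_j$ of $x$-length at most $2$. Within each of them, $\arcsin\rho\ge\rho\ge e^{-1}$. By Cauchy–Schwarz,
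$$\Sigma\ge\frac1{2\pi e}\sum_{j=1}^m\nu(I_j)^2\ge\frac{p^2}{8\pi e\,m}\ge\frac{p^2}{69m}.$$

**Step 3: Limit points.** Fix $x\in(0,1)$ and let $f(u)=u(1-u)(x-u)$. For each $\eta>0$, the event $\|B-f\|_\infty<\eta$ has positive probability. On this event,
$$|\nu\{B>0\}-\nu((0,x))|\le\nu\{|f|\le\eta\},$$
and the right side tends to zero with $\eta$. Since $x\mapsto\nu((0,x))$ is continuous, the support of $\Gamma_\infty$ is $[\gamma,\gamma+p]$.

Let $I$ be an open interval meeting this support. Then
$$\mathbb P(\Gamma_n\in I\text{ infinitely often})\ge\liminf_n\mathbb P(\Gamma_n\in I)\ge\mathbb P(\Gamma_\infty\in I)>0.$$
The event on the left is invariant under finite permutations of the i.i.d. pairs $(Z_i^a,Z_i^c)$. By the Hewitt–Savage law it has probability one. Taking intervals with rational endpoints shows that every point of $[\gamma,\gamma+p]$ is a limit point. By (4), there are no others.

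**Step 4: The running frequency.** Let $\bar\Gamma_m=m^{-1}\sum_{n\le m}\Gamma_n$. By the strong law for bounded martingale differences, the covered fraction after $m$ rounds is $\bar\Gamma_m+o(1)$ almost surely. By the Hewitt–Savage law, $\liminf\bar\Gamma_m$ and $\limsup\bar\Gamma_m$ are almost surely constant. If they were equal, then $\mathrm{Var}(\bar\Gamma_m)$ would tend to zero.

However, (4) and the bivariate central limit theorem give, for $0<x\le y\le1$,
$$\mathrm{Cov}(\Gamma_{\lceil mx\rceil},\Gamma_{\lceil my\rceil})\to\frac1{2\pi}\iint\arcsin\big(\sqrt{x/y}\,\rho(u,u')\big)\,\nu(du)\,\nu(du')>0.$$
Integrating over $(x,y)$ shows that $\mathrm{Var}(\bar\Gamma_m)$ has a positive limit. This proves Corollary 3.2. □

**Fixed truncation.** If $\varepsilon$ is held fixed as $n\to\infty$, the selected rank is $R_a(V_0)$ clipped to $[\lceil(n+1)\varepsilon\rceil,\lceil(n+1)(1-\varepsilon)\rceil]$. For each $v\in(\varepsilon,1-\varepsilon)$ the clipping is eventually inactive. Steps 1–4 then apply with $\gamma$, $p$ and $\nu$ defined from $(U,V)$ after clipping $V$ to $[\varepsilon,1-\varepsilon]$.

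### A.3 Proof of the LOO Bounds - Theorem 4.1 and Corollary 4.2

We first control the in-sample error of rules that look at the data on only one side of the score.

Let $Z_1,\dots,Z_m$ be i.i.d. from $P$, with empirical measure $P_m$, and let $\xi$ be an independent random element. Call a random function $f$ *left-determined* if $f(u,v)$ is a jointly measurable function of $(u,v)$, of $\xi$, and of the sample points with $U_j<u$. Define *right-determined* in the same way, using the points with $U_j>u$.

**Lemma A.1.** *Let $f$ be left-determined or right-determined, with $|f|\le1$.*

*(a) We have $\|(P_m-P)f\|_2\le(1+\pi/2)/\sqrt m$. If $f$ takes values in $\{0,1\}$, this bound can be halved.*

*(b) If $f=f_m$ satisfies $\mathbb E[P|f_m|]\to0$, then $\sqrt m\,(P_m-P)f_m\to0$ in probability.*

*Proof.* By the reflection $u\mapsto1-u$, it suffices to treat left-determined $f$. Let $Q(u)=\#\{j:U_j<u\}$ and $\langle f\rangle(u)=\int f(u,v)P(dv\mid u)$.

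Regard $u$ as time and $v$ as a mark, with $\xi$ known at time zero. The sample is a marked point process with compensator $\frac{m-Q(u)}{1-u}\,du\,P(dv\mid u)$, and $f$ is predictable. Define
$$\mathcal M:=\sum_{j}f(Z_j)-\int_0^1\langle f\rangle(u)\frac{m-Q(u)}{1-u}\,du .$$
The compensator is continuous in time, so the martingale isometry (Jacod & Shiryaev, 2003, Theorem II.1.33) gives
$$\mathbb E[\mathcal M^2]=\mathbb E\int_0^1\langle f^2\rangle(u)\frac{m-Q(u)}{1-u}\,du. \tag{5}$$
Rearranging the definition of $\mathcal M$ gives
$$m(P_m-P)f=\mathcal M-\int_0^1\langle f\rangle(u)\frac{Q(u)-mu}{1-u}\,du. \tag{6}$$

Since $Q(u)\sim\mathrm{Bin}(m,u)$, the right side of (5) is at most $m$. By Minkowski's inequality, the integral in (6) has $L^2$ norm at most $\sqrt m\int_0^1\sqrt{u/(1-u)}\,du=\sqrt m\,\pi/2$. This proves the first bound in (a). The second follows by applying it to $2f-1$.

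For (b), let $q_m(u)=\mathbb E\langle|f_m|\rangle(u)\le1$, which tends to zero in Lebesgue measure. By (5),
$$\mathbb E[\mathcal M^2]/m\le\int_0^1\min\{1,q_m(u)/(1-u)\}\,du\to0.$$
By Cauchy–Schwarz, the integral in (6) has $L^1$ norm at most $\sqrt m\int_0^1\sqrt{q_m(u)u/(1-u)}\,du$. This is $o(\sqrt m)$ by dominated convergence. □

**Lemma A.2.** *Let $\Pi_n:=P\{(u,v):R_c(u)=R_a(v)\}$. Then $\mathbb E[\Pi_n^2]\le2.7/n$.*

*Proof.* Take independent test points $Z$ and $Z'$. Then
$$\mathbb E[\Pi_n^2]=\mathbb P\big(R_c(U)=R_a(V),\ R_c(U')=R_a(V')\big).$$
Condition on $\mathcal C_a$, $Z$ and $Z'$. The points $U,U'$ cut $[0,1]$ into intervals of lengths $p_1,p_2,p_3$. The event prescribes the numbers $j_1,j_2,j_3$ of points of $\mathcal C_c$ in these intervals.

We use the bound $\max_j\mathbb P(\mathrm{Poi}(\lambda)=j)\le(2e\lambda)^{-1/2}$ (Barbour et al., 1992, Proposition A.2.7), together with Stirling's bound $\mathbb P(\mathrm{Poi}(n)=n)\ge1/(e\sqrt n)$. The conditional probability is either zero or
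$$\frac{\prod_{r=1}^3\mathbb P(\mathrm{Poi}(np_r)=j_r)}{\mathbb P(\mathrm{Poi}(n)=n)}\le\frac1{\sqrt{8e}\;n\sqrt{p_1p_2p_3}}.$$
The Dirichlet integral of $(p_1p_2p_3)^{-1/2}$ over $\{0<u<u'<1\}$ equals $2\pi$. Hence $\mathbb E[\Pi_n^2]\le4\pi/(\sqrt{8e}\,n)\le2.7/n$. □

*Proof of Theorem 4.1.* Take $\mathcal C_a$ as the sample, with empirical measure $P_n^a$, and take $\xi=\mathcal C_c$. By (3), $\hat\Gamma^{\rm loo}=P_n^a(f^-+f^+)$, where
$$f^-(u,v):=\mathbf 1\{v\le u,\ R_c(u)\le R_a(v)\},\qquad f^+(u,v):=\mathbf 1\{v>u,\ R_c(u)<R_a(v)\}.$$
The function $f^-$ is left-determined. The function $f^+$ is right-determined, because $R_a(v)=n-\#\{j:U_j^a\ge v\}$. Moreover, $f^-+f^+$ agrees with $\ell_n$ unless $R_c(u)=R_a(v)$. Lemmas A.1(a) and A.2 give
$$\|\hat\Gamma^{\rm loo}-\Gamma_n\|_2\le\|(P^a_n-P)f^-\|_2+\|(P^a_n-P)f^+\|_2+\|\Pi_n\|_2\le\frac{1+\pi/2+\sqrt{2.7}}{\sqrt n}\le\sqrt{\frac{18}n}.\qquad\square$$

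*Proof of Corollary 4.2.* By Theorem 4.1 and the triangle inequality, both $\|\hat\Gamma^{\rm loo}-\theta_n\|_2$ and $\mathrm{Var}(\hat\Gamma^{\rm loo})^{1/2}$ are within $\sqrt{18/n}$ of $\mathrm{Var}(\Gamma_n)^{1/2}$. Theorem 3.1(ii) gives their limits, and $\Sigma=0$ exactly when $p=0$. For bounded variables, convergence in probability is equivalent to convergence in $L^2$.

For the last claim, put
$$d_n:=\sup_u|R_a(u)/n-u|+\sup_u|R_c(u)/n-u|+1/n.$$
Each supremum exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990), so $\|d_n\|_2\le3/\sqrt n$. If $|u-v|>d_n$, then $\ell_n(u,v)=\mathbf 1\{u<v\}$. Thus $|\Gamma_n-\gamma|\le Ld_n$, and $\mathrm{Var}(\Gamma_n)^{1/2}\le3L/\sqrt n$. □

### A.4 Proof of the Pooled Limit Theorem - Theorem 4.3

*Proof.* We compare $\ell_n$ with a rule that is independent of the pooled sample.

**Step 1: Separating the sample from the split.** Draw $Z_1,\dots,Z_N$ i.i.d. from $P$. Independently, draw a uniformly random word $\xi\in\{-1,1\}^N$ with $n$ entries of each sign. Assign the point with the $r$-th smallest $U$ to $\mathcal C_a$ if $\xi_r=1$, and to $\mathcal C_c$ otherwise. Given the sample, this is a uniformly random split, so the two sets have the correct joint law.

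With $D_r:=\xi_1+\dots+\xi_r$, we have
$$R_a(u)=\tfrac12\big(R(u)+D_{R(u)}\big),\qquad R_c(u)=\tfrac12\big(R(u)-D_{R(u)}\big). \tag{7}$$
Define
$$\ell_n^*(u,v):=\mathbf 1\{u<v\}+\mathbf 1\{u=v,\ D_{\lfloor Nu\rfloor}>0\},\qquad\Gamma_n^*:=P\ell_n^*.$$
These depend only on $\xi$, so
$$NP_N\ell_n^*\mid\xi\ \sim\ \mathrm{Bin}(N,\Gamma_n^*). \tag{8}$$

**Step 2: The two rules are close.** We claim that
$$\mathbb E\big[P|\ell_n-\ell_n^*|\big]\to0. \tag{9}$$
Off the diagonal, this follows from the law of large numbers. On the diagonal, fix $u\in(0,1)$. The $\xi_r$ are centered, negatively correlated, and independent of $R(u)$. Hence
$$\mathbb E\big[(D_{R(u)}-D_{\lfloor Nu\rfloor})^2\big]\le\mathbb E\big|R(u)-\lfloor Nu\rfloor\big|\lesssim\sqrt N.$$
Meanwhile, $D_{R(u)}/\sqrt N=W_n(u)$ has a nondegenerate normal limit. So $D_{R(u)}$ and $D_{\lfloor Nu\rfloor}$ have the same sign with probability tending to one. Since $\mathbb P(R(u)=0)\to0$, dominated convergence proves (9).

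**Step 3: Making the rule one-sided.** Let $\tilde\ell_n(u,v):=\ell_n(u,v)$ for $v\le u$, and
$$\tilde\ell_n(u,v):=\mathbf 1\{R_c(u+)<R_a(v)\vee1\}\quad\text{for }v>u,$$
where $R_c(u+)=\#\{j:U_j^c\le u\}$. The two rules differ at only finitely many values of $u$, so they agree $P$-almost everywhere.

By (7), the function $(\tilde\ell_n-\ell_n^*)\mathbf 1\{v\le u\}$ is left-determined for the pooled sample. The function $(\tilde\ell_n-\ell_n^*)\mathbf 1\{v>u\}$ is right-determined, because
$$R(u+)=N-\#\{j:U_j>u\},\qquad R(v)=N-\#\{j:U_j\ge v\}.$$
Lemma A.1(b) and (9) give
$$(P_N-P)(\tilde\ell_n-\ell_n^*)=o_P(n^{-1/2}). \tag{10}$$

**Step 4: The modification is negligible on the sample.** Among the sample points, the rules $\ell_n$ and $\tilde\ell_n$ can differ only at points of $\mathcal C_c$. By symmetry,
$$\mathbb E\big|P_N(\ell_n-\tilde\ell_n)\big|=\tfrac12\,\mathbb P\big(U_1^c<V_1^c,\ R_c(U_1^c)+1=R_a(V_1^c)\vee1\big).$$
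Condition on $Z_1^c=(u,v)$ with $0<u<v$. The counts $R_c(u)\sim\mathrm{Bin}(n-1,u)$ and $R_a(v)\sim\mathrm{Bin}(n,v)$ are then independent.

By Hoeffding's inequality, the conditional probability decays exponentially in $n$. It is also at most the largest atom of $\mathrm{Bin}(n-1,u)$, which is $\lesssim(nu(1-u))^{-1/2}$. Since $(u(1-u))^{-1/2}$ is integrable, dominated convergence shows that the expectation is $o(n^{-1/2})$.

**Step 5: Conclusion.** Combining Step 4 with (10) gives
$$\sqrt N(\hat\Gamma^{\rm pool}-\Gamma_n)=\sqrt N(P_N\ell_n^*-\Gamma_n^*)+o_P(1).$$
For fixed $t$, the characteristic function of $(\mathrm{Bin}(N,g)-Ng)/\sqrt N$ converges to $e^{-t^2g(1-g)/2}$, uniformly in $g\in[0,1]$. By (9) and Theorem 3.1, $\Gamma_n^*-\Gamma_n\to0$ in probability and $\Gamma_n^*\xrightarrow{d}\Gamma_\infty$. The joint limit now follows from (8).

If $\gamma>0$ and $\gamma+p<1$, then $\Gamma_\infty(1-\Gamma_\infty)$ is bounded away from zero. Slutsky's theorem gives the interval. □

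### A.5 Proof of the Marginal Estimation Guarantee - Theorem 5.1

Put $\sigma(u):=\sqrt{2nu(1-u)}$ and $w(u):=\min\{1,1/\sigma(u)\}$. Then
$$\mathbb E[w(U)]\le\mathbb E[1/\sigma(U)]=\pi/\sqrt{2n}. \tag{11}$$

**Lemma A.3.** *For $u\in(0,1)$ and $x,y\in[0,1]$,*
$$\Big|\psi_n(x,y)-\Phi\Big(\frac{n(y-x)}{\sigma(u)}\Big)\Big|\lesssim\frac1{\sigma(u)}+\frac{n|x-u|}{\sigma(u)^2}.$$

*Proof.* Write $\sigma=\sigma(u)$, $b=n|x-u|$ and $d=n(y-x)$. The claim is trivial unless $\sigma\ge1$ and $b\le\sigma^2/8$, so assume both. For independent $J\sim\mathrm{Bin}(n,x)$ and $J'\sim\mathrm{Bin}(n,y)$,
$$\mathbb P(J'-J>0)\le\psi_n(x,y)\le\mathbb P(J'-J\ge0). \tag{12}$$
The difference $J'-J$ has mean $d$, and its variance $\omega^2$ satisfies $|\omega^2-\sigma^2|\le2b+|d|$.

If $|d|>\sigma^2/4$, then $\omega^2\le6|d|$. By Chebyshev's inequality, both $\psi_n(x,y)$ and $\Phi(d/\sigma)$ are within $24/\sigma^2$ of $\mathbf 1\{d>0\}$.

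If $|d|\le\sigma^2/4$, then $\omega^2\in[\sigma^2/2,3\sigma^2/2]$. The Berry–Esseen theorem and (12) give $|\psi_n(x,y)-\Phi(d/\omega)|\lesssim1/\sigma$. Apply the mean value theorem to $t\mapsto\Phi(d/\sqrt t)$. For some $t$ between $\omega^2$ and $\sigma^2$, with $r=d/\sqrt t$,
$$|\Phi(d/\omega)-\Phi(d/\sigma)|\le\frac{|r|\varphi(r)}{2t}\big(2b+|r|\sqrt t\big)\lesssim\frac b{\sigma^2}+\frac1\sigma.\qquad\square$$

*Proof of Theorem 5.1.* Let $M=N-1\ge n$. For a point $(u,v)$, define
$$z:=\frac{n(v-u)}{\sigma(u)},\qquad\kappa(u,v):=\frac{n\varphi(z)}{\sigma(u)}\mathbf 1\{\sigma(u)\ge1\}.$$
Define the linear terms and remainders
$$\lambda_i:=\kappa(Z_i)\big[(\hat V_i-\hat U_i)-(V_i-U_i)\big],\qquad e_i:=\psi_n(\hat U_i,\hat V_i)-\psi_n(Z_i)-\lambda_i.$$
With bars denoting averages over $i\le N$,
$$\hat\theta-\theta_n=(P_N-P)\psi_n+\bar\lambda+\bar e. \tag{13}$$

**Step 1: A uniform bound on one remainder.** We show that
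$$\mathbb E[e_i^2\mid Z_i=(u,v)]\lesssim w(u)^2. \tag{14}$$
All expectations in this step and the next are conditional on $Z_i=(u,v)$. If $\sigma=\sigma(u)<1$, then $|e_i|\le1=w(u)$. So assume $\sigma\ge1$, and put
$$h:=n\big[(\hat V_i-\hat U_i)-(v-u)\big]/\sigma,$$
so that $\lambda_i=\varphi(z)h$.

The variable $M(\hat V_i-\hat U_i)$ is $\mathrm{sign}(v-u)$ times a $\mathrm{Bin}(M,|v-u|)$ variable. A binomial variable with mean $t$ has variance at most $t$ and fourth central moment at most $3t^2+t$. Therefore
$$\mathbb E[h^2]\le\frac{|z|}\sigma,\qquad\mathbb E[h^4]\le\frac{3z^2}{\sigma^2}+\frac{|z|}{\sigma^3}\le\frac{3(1+|z|)^2}{\sigma^2}. \tag{15}$$
Similarly, $\mathbb E[n^2(\hat U_i-u)^2]\le\sigma^2/2$.

For all real $z$ and $h$,
$$|\Phi(z+h)-\Phi(z)-\varphi(z)h|\lesssim h^2/(1+|z|). \tag{16}$$
Indeed, if $|z|\le1$ or $|h|\le|z|/2$, this follows from Taylor's theorem and $|\varphi'(t)|\lesssim1/(1+|t|)$. Otherwise the left side is at most $|h|\le4h^2/(1+|z|)$.

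Apply Lemma A.3 at $(\hat U_i,\hat V_i)$ and at $(u,v)$, and then use (16). This gives
$$|e_i|\lesssim\frac1\sigma+\frac{n|\hat U_i-u|}{\sigma^2}+\frac{h^2}{1+|z|}.$$
Each term has $L^2$ norm $\lesssim1/\sigma$, which proves (14).

**Step 2: A pointwise bound on one remainder.** For fixed $(u,v)$ with $u\in(0,1)$, we show that
$$n\,\mathbb E[e_i^2\mid Z_i=(u,v)]\to0. \tag{17}$$

Suppose first that $u\ne v$. Outside an event of exponentially small probability, $\hat U_i$ and $\hat V_i$ are within $|v-u|/4$ of $u$ and $v$. By (12) and Hoeffding's inequality, both values of $\psi_n$ are then exponentially close to $\mathbf 1\{u<v\}$. Also, $\mathbb E[\lambda_i^2]\le\varphi(z)^2|z|/\sigma$ is exponentially small, because $|z|$ is proportional to $\sqrt n$.

Suppose next that $u=v$. Then $\hat U_i=\hat V_i$ and $\lambda_i=0$. By symmetry and Fourier inversion,
$$\psi_n(x,x)=\frac12+(1-x)^{2n}-\frac1{4\pi}\int_{-\pi}^{\pi}\big(1-2x(1-x)(1-\cos t)\big)^n\,dt.$$
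Rescaling $t$ by $\sqrt n$ shows that
$$\sqrt n\,\big(\psi_n(x,x)-\tfrac12\big)\to-\frac1{4\sqrt{\pi x(1-x)}}$$
uniformly on compact subsets of $(0,1)$. Thus $\sqrt n\,e_i\to0$ uniformly on the event $|\hat U_i-u|\le n^{-1/4}$. The complement has probability at most $2e^{-2\sqrt n}$, and $|e_i|\le1$. This proves (17).

**Step 3: Averaging the remainders.** Let $\mathcal E:=\{N^{-1}\sum_iw(U_i)\le5/\sqrt n\}$. Since $0\le w\le1$, Chernoff's bound and (11) give
$$\mathbb P(\mathcal E^c)\le\exp\big((e-1)\pi\sqrt{2n}-10\sqrt n\big)\le e^{-2\sqrt n}.$$
By Cauchy–Schwarz,
$$\bar e^{\,2}\le\Big(\frac1N\sum_iw(U_i)\Big)\Big(\frac1N\sum_i\frac{e_i^2}{w(U_i)}\Big).$$
Hence
$$n\,\mathbb E[\bar e^{\,2}\mathbf 1_{\mathcal E}]\le5\int\frac{\sqrt n}{w(u)}\,\mathbb E[e_1^2\mid Z_1=(u,v)]\,P(du,dv). \tag{18}$$
By (14), the integrand is $\lesssim(u(1-u))^{-1/2}$. So (18) is bounded by a universal constant. Since $\sqrt n/w(u)\le n$, the integrand also tends to zero pointwise by (17). For fixed $P$, (18) therefore tends to zero.

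**Step 4: The linear term.** Write $\bar\lambda=(NM)^{-1}\sum_{i\ne j}H(Z_i,U_j)$, where
$$H(Z,x):=\kappa(Z)\big[\chi(Z,x)-(V-U)\big],\qquad\chi(Z,x):=\mathbf 1\{x<V\}-\mathbf 1\{x<U\}.$$
Since $\int_0^1H(Z,x)\,dx=0$, the product $H(Z_i,U_j)H(Z_{i'},U_{j'})$ has mean zero unless $j=j'$ or $(i',j')=(j,i)$.

Let $g(x):=\mathbb E[\kappa(Z)|\chi(Z,x)|]$. When $j=j'$ and $i\ne i'$, the mean of the product is the variance of $x\mapsto\mathbb E[\kappa(Z)\chi(Z,x)]$ under the uniform law. This is at most $\int g^2$. Each of the remaining $2NM$ products has mean at most $\mathbb E[H(Z_1,U_2)^2]$. Thus
$$\mathbb E[\bar\lambda^2]\le\frac1N\int_0^1g(x)^2\,dx+\frac2{NM}\mathbb E[H(Z_1,U_2)^2]. \tag{19}$$
By (11),
$$\mathbb E[H(Z_1,U_2)^2]\le\mathbb E\big[\kappa(Z)^2|V-U|\big]\le n\,\mathbb E\big[|z|\varphi(z)^2/\sigma(U)\big]\lesssim\sqrt n.$$

To bound $g$, fix $x$ and put $y(u):=n(u-x)/\sigma(u)$. If $\chi((u,v),x)\ne0$, then $x$ lies between $u$ and $v$, so $|z|\ge|y(u)|$. Differentiation gives
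$$y'(u)=\frac n{\sigma(u)}\cdot\frac{u(1-x)+x(1-u)}{2u(1-u)}\ge\frac n{2\sigma(u)},$$
because $u(1-x)+x(1-u)\ge\min\{u,1-u\}$. Since $U$ is uniform,
$$g(x)\le\int_0^1\frac n{\sigma(u)}\varphi(y(u))\,du\le2\int_0^1\varphi(y(u))\,y'(u)\,du\le2.$$
Moreover, $\int_0^1g=\mathbb E[\kappa(Z)|V-U|]\le\mathbb E[|z|\varphi(z)]$. Substituting into (19) gives
$$n\,\mathbb E[\bar\lambda^2]\lesssim\mathbb E[|z|\varphi(z)]+n^{-1/2}. \tag{20}$$
The right side is bounded by a universal constant. For fixed $P$ it tends to zero, since $z=0$ on $\{U=V\}$ and $|z|\to\infty$ elsewhere.

**Step 5: Conclusion.** We have $\mathrm{Var}(P_N\psi_n)\le1/(4N)$. On $\mathcal E$, use (13), (18) and (20). On $\mathcal E^c$, use $|\hat\theta-\theta_n|\le1$. This proves the uniform bound.

For fixed $P$, Steps 3 and 4 give $\bar\lambda+\bar e=o_P(n^{-1/2})$. In addition, $\psi_n$ converges boundedly and $P$-almost everywhere to
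$$\psi_\infty(u,v):=\mathbf 1\{u<v\}+\tfrac12\mathbf 1\{u=v\}.$$
So $\sqrt N(P_N-P)(\psi_n-\psi_\infty)\to0$ in $L^2$, and (13) becomes
$$\sqrt N(\hat\theta-\theta_n)=\sqrt N(P_N-P)\psi_\infty+o_P(1).$$
The variance of $\psi_\infty(Z)$ is $\gamma+p/4-\theta^2=\theta(1-\theta)-p/4$. The central limit theorem completes the proof. □

### A.6 Proof of the Lower Bound - Proposition 5.2

*Proof.* Let $X\sim\mathrm{Bernoulli}(q)$, and let $Y$ be independent of $X$ and uniform on $[1,2]$. Take $\mathcal Y=\mathbb R$ with Lebesgue measure, $s(x,y)=|y|$, $\mathcal S(0)-\delta=1$ and $\mathcal S(1)-\delta=6$. Then $V=X$, so
$$\Gamma_n=qU^c_{(n)}+(1-q)U^c_{(1)}.$$
It follows that $|\theta_n-q|\le\|\Gamma_n-q\|_2\le2/n$.

The responses carry no information about $q$. The minimax root mean squared error for $q$ from $N$ Bernoulli observations is $1/(2(1+\sqrt N))$ (Hodges & Lehmann, 1950). The triangle inequality gives the claim. □

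## B FURTHER DISCUSSION AND ANALYSIS

**Comparison with Galton's statistic.** Occupation-time limits are known for Galton's statistic when two quantile functions agree on a set of positive measure (del Barrio et al., 2022). Step 1 of Appendix A.2 is an argument of that kind. What is new in Section 3 is that TsCP has this structure, with the top-$(k+1)$ label supplying the set of positive measure. The counterexamples of Bian & Barber (2023) rely on unstable refitting, whereas here the model is fixed and ordinary.

**Comparison with stability bounds.** When $p>0$, deleting one calibration point changes the coverage of a test point with probability of order $n^{-1/2}$, the probability of a tie in the walk $R_a-R_c$. At this level of stability, the LOO bound of Bousquet & Elisseeff (2002) gives mean squared error $\mathcal O(n^{-1/2})$. The central limit theorem of Bayle et al. (2020) asks for loss stability $o(1/n)$. Theorems 4.1 and 4.3 use no stability condition. They apply the classical martingale decomposition of the empirical process (Shorack & Wellner, 1986) once in each direction.

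**Comparison with prior coverage estimates.** Gauthier et al. (2025) estimate the expected adaptive level of Backward Conformal Prediction, which gives an approximate bound on its miscoverage. They also note that a fixed top-$k$ set can be assessed by a sample mean. Zwart (2026) obtains binomial inference for calibrated rules by reserving an independent audit set. Theorem 4.3 shows that, for the coverage of TsCP, such a set is asymptotically unnecessary. Luo & Barber (2024) show that black-box tests of an algorithm's average performance have little power unless the sample is much larger than the training size. Theorem 5.1 needs only the data of one run because it uses the rank structure of TsCP.
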